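# Super Consistency and Learning Rate Transfer in Nonlinear Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the maximal update parametrization (μP), the largest Hessian eigenvalue (the sharpness) has been observed to follow one curve at all widths, even after the losses separate. This *Super Consistency* has been proposed as the reason why learning rates transfer. We prove the phenomenon, and determine its relation to transfer, in nonlinear two-layer networks with Gaussian inputs. For a broad class of activations and any target of small variance, slightly perturbed gradient descent holds the sharpness at $2/\eta$ once it arrives there, for as long as the network underfits. The bounds are independent of width and dimension and last for a stretched-exponential time. For the quadratic activation with small initialization, we compute the full sharpness and loss curves when the width is proportional to the dimension. There are two distinct critical widths: the sharpness stops depending on width at the first, and the loss only at the second. Finally, a single learning rate is optimal at every width, although the optimal losses differ. It is determined by the sharpening curve alone.

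## 1 Introduction

Networks in μP (Yang and Hu, 2021; Yang et al., 2022) have nearly the same optimal learning rate at very different widths. The existence of an infinite-width limit does not account for this, because at these widths the loss is still far from its limit. Noci et al. (2024) found a quantity that has already converged: the sharpness. Its finite-size error does not accumulate during training, whereas that of the loss does. They named this property Super Consistency, attributed it to the attraction of the Edge of Stability (EoS) threshold $2/\eta$, and argued that it underlies transfer.

Their theory concerns a linear network in which width does not limit what can be learned, and it leaves the sharpness trajectory open. They also list the influence of sharpness on the optimal learning rate as an assumption. Later proofs of transfer either fix the number of steps or use models that are linear in the input. Lauditi et al. (2026) note that a complete theory is still missing when the loss varies substantially with width.

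We give such a theory for a class of nonlinear networks. Our results are the following.

- **The threshold attracts at every width** (Thm. 3.1). The sharpness never exceeds $2/\eta+o(1)$, and it settles at $2/\eta\pm o(1)$ while the network underfits. The error does not grow with time.
- **Super Consistency has a sharp width threshold** (Thm. 4.1, Cor. 4.2). In an explicit range of widths, quadratic networks share their entire sharpness curve, while their losses first agree and then separate.
- **The sharpness determines the optimal learning rate** (Thm. 4.3). The rate at which the infinitely wide network reaches the edge at the last step is optimal for every width. An exact identity relates the shift of the largest optimal rate to the violation of Super Consistency.

Related work is in App. A, and the proofs are in App. B and C.

## 2 Background and Definitions

Let $x\sim\mathcal N(0,I_d)$ and write $\hat v=v/|v|$. We study the width-$N$ network

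$$f(x)=b+\frac{1}{\gamma\sqrt N\,d}\sum_{j=1}^N|v_j|^2\,\psi(\hat v_j\cdot x),$$

with learning rate $\eta$ for the bias $b$ and $\eta\gamma^2d$ for the weights. Here $\gamma=\sqrt N$ gives μP and $\gamma=1$ gives the neural tangent parametrization (NTP).

**Activation.** We assume that $\psi'$ is Lipschitz and that the coefficients of $\psi$ in the orthonormal Hermite basis satisfy

$$\psi_0=\tfrac12,\qquad|\psi_1|\le1,\qquad\psi_2\ne0 .$$

This covers $z^2/2$ and the squared ReLU, for which $f=b+\frac1{\gamma\sqrt N}\sum_j\psi(v_j\cdot x/\sqrt d)$. It also covers GELU and softplus, rescaled to have mean $\frac12$.

**Loss.** Under μP, set $w_j=v_j/\sqrt{Nd}$ and $W=(w_1,\dots,w_N)$. Then $f=b+\sum_j|w_j|^2\psi(\hat w_j\cdot x)$, and $(b,W)$ is trained with learning rate $\eta$. We call $m=\sum_j|w_j|^2$ the *mass*. For a square-integrable target $y(x)$,

$$L=\tfrac12\mathbb E(f-y)^2=\tfrac12\tau^2+\ell(W),\qquad \tau=b+\tfrac m2-\mathbb Ey,\qquad \ell=\tfrac12\operatorname{Var}(f-y).$$

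The *debiased loss* $\ell$ is the loss after refitting $b$. The *sharpness* $\lambda$ is the largest eigenvalue of the Hessian of $L$ in $(b,W)$. This corresponds to the preconditioned Hessian of Noci et al. (2024).

**Training.** Let $\varepsilon$ satisfy $\operatorname{Var}y\le\varepsilon^2$ and $\operatorname{Var}f_0\le\varepsilon^2$. For teachers and students with order $d$ well-spread neurons, $\varepsilon$ is naturally of order $d^{-1/2}$. Put

$$\delta=\varepsilon^{1/3},\qquad\rho=\varepsilon^{3/2},\qquad m_*=2/\eta-1 .$$

We run gradient descent on $L$, with all labels at step $t$ shifted by an independent uniform offset $-\xi_t\in\{\pm\rho\}$:

$$u_t=\eta(\tau_t+\xi_t),\qquad b_{t+1}=b_t-u_t,\qquad W_{t+1}=(1-u_t)W_t-\eta\nabla\ell(W_t).\tag{1}$$

The offsets are much smaller than $\varepsilon$, and their role is to seed the instability at the edge. We start with nonzero neurons, with $m_0\le m_*$, and with the bias chosen so that $\tau_0=0$.

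## 3 Super Consistency at the Edge of Stability

Our first result makes no structural assumption on the target. The constants $c,C,\varepsilon_0$ depend only on $\psi$, $\eta$ and $\kappa$. In particular, they do not depend on $N$, $d$, $y$ or $t$.

**Theorem 3.1 (Width-free self-stabilization).** *Fix $\eta\in(0,2)$ and $\kappa>0$. Let $\varepsilon\le\varepsilon_0$ and $T_\varepsilon=e^{c/\delta}$. With probability at least $1-1/T_\varepsilon$, the following hold at all times up to $T_\varepsilon$.*

*(a) $|\lambda_t-(1+m_t)|\le C\delta$ and $\lambda_t\le2/\eta+C\delta$.*

*(b) Suppose that the network underfits before time $t_1$, meaning that $\operatorname{Cov}(y-f_t,f_t)\ge\kappa\varepsilon^2m_t$ for $t<t_1$. Then*

$$|\lambda_t-2/\eta|\le C\delta\qquad\text{for}\quad C(1+|\log m_0|)\,\varepsilon^{-2}\le t\le t_1 .$$

*(c) $\lambda_t\le\lambda_0+C(\delta+t\operatorname{Var}y)$.*

Underfitting means that scaling up the centered output would lower the loss. It can be certified from the target and the initialization. Let $U(\hat w)=\operatorname{Cov}(y,\psi(\hat w\cdot x))$ on the unit sphere, with minimum $U_{\min}$ and Lipschitz constant $U_{\rm Lip}$.

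**Corollary 3.2.** *If $U_{\min}\ge\max\{2\kappa\varepsilon^2,\ 8\operatorname{Var}f_0/(\eta m_0^2)\}$, then (b) applies with $t_1=\min\{T_\varepsilon,\ c\,m_0U_{\min}/U_{\rm Lip}^2\}$.*

**Implications for μP.** Any two widths that underfit have the same sharpness, up to $C\delta$, on the whole interval in (b). This requires no similarity between their predictors or their losses.

**Implications for NTP.** Dividing $f$, $b$ and the labels by $\sqrt N$ turns NTP into μP with target $y/\sqrt N$. Scale the offsets so that the rescaled problem is (1). Part (c) then bounds the sharpening by $C(\delta+t\operatorname{Var}y/N)$. The time needed to reach the edge from a fixed distance below it therefore grows at least linearly in the width.

## 4 Case study: Two-Layer Quadratic Network

**Notation and assumptions.** Take μP, $\psi(z)=z^2/2$ and $y=x^\top Ax/(2d)$. The symmetric matrix $A$ has eigenvalues $a(i/d)$, $1\le i\le d$, where $a:[0,1]\to(0,\infty)$ is continuous and strictly decreasing. Set $\varepsilon=a(0)/\sqrt d$. Draw $v_j\sim\mathcal N(0,\alpha I_d)$ independently, with $\alpha=e^{-2\Lambda}$. We consider

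$$d\to\infty,\qquad N/d\to\nu\in(0,\infty],\qquad\Lambda\to\infty,\qquad\Lambda=o(\log d).$$

Rescaled time $\theta$ corresponds to step $t(\theta)=\lfloor\theta\Lambda d/\eta\rfloor$. For finite $\nu$, the number of steps thus outgrows the width.

### 4.1 Sharpness and Loss at Every Width

Define

$$S(k)=\int_0^ka,\qquad Q(k)=\int_k^1a^2,\qquad\nu_c(\eta)=\max\{k\le1:S(k)\le m_*\}.$$

Let $\theta_c=1/a(\nu_c)$ if $\nu_c<1$, and $\theta_c=\infty$ otherwise. Define a decreasing level $q(\theta)$ by

$$q(\theta)=1/\theta\quad(\theta\le\theta_c),\qquad\int_0^1(a-q(\theta))_+=m_*-\nu_c/\theta\quad(\theta>\theta_c).$$

Let $k_\infty(\theta)$ be the length of $\{a>q(\theta)\}$. It is the fraction of teacher directions learned at infinite width.

**Theorem 4.1 (Evolution laws).** *Fix $\eta\in(0,2)$. Let $k=\min\{\nu,k_\infty(\theta)\}$ and $\mu=(S(k)-m_*)_+/k$, with $\mu=0$ if $k=0$. Put*

$$\lambda_\nu(\theta)=\min\{1+S(k),\,2/\eta\},\qquad\ell_\nu(\theta)=Q(k)+k\mu^2,\qquad L_\nu(\theta)=\ell_\nu(\theta)+4\mu/\eta .$$

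*Then, in probability, $\lambda_{t(\theta)}\to\lambda_\nu(\theta)$ uniformly on bounded intervals. The averages of $4d\,\ell_{t(\theta)}$ and $4d\,L_{t(\theta)}$ over any bounded $\theta$-interval converge in probability to those of $\ell_\nu$ and $L_\nu$.*

At the edge, the oscillations act as a weight decay $\mu$ that shrinks each learned eigenvalue from $a$ to $a-\mu$. They also add $4\mu/\eta$ to the training loss. Let $\nu_0(\eta)=\lim_{\theta\to\infty}k_\infty(\theta)$.

**Corollary 4.2 (Two critical widths).**

1. *$\lambda_\nu\equiv\lambda_\infty$ if and only if $\nu\ge\nu_c$.*
2. *$\ell_\nu\equiv\ell_\infty$ if and only if $\nu\ge\nu_0$. For $\nu<\nu_0$, the gap $\ell_\nu-\ell_\infty$ vanishes until $k_\infty$ reaches $\nu$, and is positive and nondecreasing afterwards.*
3. *If $\nu_c<1$, then $\nu_c<\nu_0$.*

For $\nu_c\le\nu<\nu_0$, the sharpness therefore has no finite-size error at any time, including during progressive sharpening. The loss accumulates an error of its own order.

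### 4.2 Learning Rate Transfer

Fix a budget of $T\Lambda d$ steps, so that training ends at $\theta=\eta T$. Let $\mathcal R_\nu(\eta)=L_\nu(\eta T)$ be the limiting final training loss at learning rate $\eta$. Let $k_0(\theta)$ be the length of $\{a>1/\theta\}$, and define the *sharpening curve*

$$\Sigma(\theta)=1+S(k_0(\theta)).$$

By Thm. 4.1, $\lambda_\infty=\min\{\Sigma,2/\eta\}$, and $\Sigma$ does not depend on $\eta$.

**Theorem 4.3 (Transfer).** *Let $\eta^*$ be the unique solution of*

$$\eta\,\Sigma(\eta T)=2,$$

*and suppose that $k^*=k_0(\eta^*T)\in(0,1)$.*

1. *For every $\nu\in(0,\infty]$, the rate $\eta^*$ minimizes $\mathcal R_\nu$ over $(0,2)$. The minimum is $Q(\min\{\nu,k^*\})$, which decreases strictly with width up to $k^*$.*
2. *For $\nu\ge k^*$ the minimizer is unique. For $\nu<k^*$ the minimizers form the interval $\big[\frac1{Ta(\nu)},\frac2{1+S(\nu)}\big]$.*
3. *Let $\eta_\nu$ be the largest minimizer. With both sharpness curves taken at $\eta^*$,*

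$$\frac2{\eta^*}-\frac2{\eta_\nu}=\max_{\theta\le\eta^*T}|\lambda_\nu(\theta)-\lambda_\infty(\theta)| .$$

Part 1 gives both sides of the transfer puzzle: the optimal rate is shared, and wider is better. Part 3 shows that the largest optimal rate transfers exactly when the sharpness is super consistent at $\eta^*$. Training is stable for every $\eta<2$, so $\eta^*$ is an interior optimum and not a divergence threshold.

**Power laws.** Take $a(x)=H(1+Hx)^{-p}$ with $\frac12<p<1$. For $1/H\ll T\ll1$, the equation for $\eta^*$ gives

$$k^*\asymp T,\qquad\eta^*\asymp(HT)^{-(1-p)},\qquad Q(k^*)\asymp H\,(HT)^{-(2p-1)}.$$

The useful width is proportional to the horizon. The optimal rate transfers across widths but decays as a power of the horizon.

## 5 Discussion & Conclusions

**On the mechanism.** Before the edge, networks of different widths learn the same directions at the same times, until the narrower one runs out of neurons. At the edge, each width selects its own weight decay $\mu$. Differences in capacity then show up in $\mu$ and in the loss, and leave the sharpness unchanged.

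**On what transfer requires.** A common optimal rate exists even for networks too narrow to be super consistent. Such a network has a flat optimum, however, so its limiting loss does not identify $\eta^*$. Super Consistency at $\eta^*$ is exactly the condition under which it does. For a fixed budget, equal sharpness with unequal losses occurs at rates above $\eta^*$. There, extra width lowers the debiased loss but raises the training loss, because the oscillations grow.

**Limitations.** The networks have one hidden layer, nonnegative tied output weights and Gaussian inputs. We use the population squared loss, targets of small variance and small label offsets. The explicit curves need the quadratic activation and a vanishing initialization. Depth scaling, minibatch noise, Adam and cross-entropy are not covered.

# Appendix

## A Related works

**Learning rate transfer.** Hayou (2026) proves convergence of the optimal rate for linear networks after a fixed number of steps. Ghosh et al. (2025) formalize when transfer is fast. Wen et al. (2026) obtain sharp rates for polynomial networks at a fixed horizon, and show that wider is not better in that regime. For growing horizons they analyze random features, and Sakai and Imaizumi (2026) analyze shallow linear networks. Lauditi et al. (2026) use dynamical mean field theory to follow the top kernel eigenvalue of proportionally wide linear networks. Sec. 4 treats a nonlinear network that learns features, at a growing horizon and through the edge of stability.

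**Training on the Edge of Stability.** Cohen et al. (2021) documented the phenomenon. The self-stabilization mechanism is due to Damian et al. (2023), whose analysis is local and makes assumptions along the trajectory. Cohen et al. (2025) model its average effect by the central flow. Berthier (2026) derives that flow by the method of multiple scales, and arXiv:2612.30515 proves averaging results for model losses. Litman (2026) shows that a weighted average of directional curvatures tends to $2/\eta$. Thm. 3.1 controls the top eigenvalue at each step, uniformly in width and target, far beyond the time scale $\varepsilon^{-2}$ of sharpening. The relaxed mass in App. B adapts the gradient flow solution sharpness of Kreisler et al. (2023). Small perturbations are also used by Arora et al. (2022).

**Quadratic networks.** Two-homogeneous neurons of our form appear in Li et al. (2020). The Riccati solution in App. C is classical (Yan et al., 1994). It is used for quadratic networks by Martin et al. (2024), and by Ben Arous et al. (2025), who derive scaling laws at small step sizes. The logarithmic time scale comes from work on incremental learning, such as Berthier (2023). Explicit weight decay is known to soft-threshold the spectrum (Erba et al., 2025). Here the threshold is produced by the step size.

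## B Analysis of the General Network

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ and operator norms. A superscript $+$ denotes the next step. The notation $o(1)$ refers to $\varepsilon\to0$, uniformly in $N,d,y,t$. Let

$$g=f-\mathbb Ef,\qquad y^\circ=y-\mathbb Ey,\qquad r=g-y^\circ,\qquad J=Dg(W),$$

so that $\ell=\frac12\|r\|^2$.

### B.1 The landscape

The map $w\mapsto|w|^2\psi(\hat w\cdot x)\in L^2$ is 2-homogeneous. It is $C^2$ away from $0$, because $\psi''$ is bounded and rotations act continuously on $L^4$. Its derivatives along $\Delta$ involve only the projection of $x$ onto $\operatorname{span}(w,\Delta)$, so their bounds do not depend on $d$. Hence

$$JW=2g,\qquad\|J\|\le C\sqrt m,\qquad\|D^2g\|\le C,\qquad|\nabla_{w_j}\ell|\le C\|r\||w_j| .\tag{2}$$

By the last bound, no neuron vanishes during the steps considered below.

**Lemma B.1.** *If $m\le2/\eta$ and $\|g\|\le c$, then*

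$$\|J\|^2\le m+C\|g\|^{1/2},\qquad\lambda=1+m+O(|\tau|+\|g\|+\|y^\circ\|).$$

*Proof.* The Hermite expansion identifies $g$ isometrically with $(\psi_nT_n)_{n\ge1}$, where $T_n=\sum_j|w_j|^2\hat w_j^{\otimes n}$. Since $T_2=WW^\top$, we have $\|W\|^2\le\|g\|/|\psi_2|$.

Split $\Delta_j=\Delta_j^\parallel+\Delta_j^\perp$ relative to $w_j$, and put $\Delta_j'=2\Delta_j^\parallel+n\Delta_j^\perp$. Then $DT_n[\Delta]$ is the symmetrization of $\sum_j|w_j|\Delta'_j\otimes\hat w_j^{\otimes(n-1)}$. For $n\ge2$,

$$|DT_n[\Delta]|^2\le\sum_{i,j}(w_i\cdot w_j)(\hat w_i\cdot\hat w_j)^{n-2}\,\Delta_i'\cdot\Delta_j'\le n^2\|W\|^2|\Delta|^2,$$

because a Schur product with a correlation matrix does not increase the operator norm. For $n=1$,

$$|DT_1[\Delta]|=\Big|\sum_j|w_j|\Delta_j+\sum_j(\hat w_j\cdot\Delta_j)w_j\Big|\le(\sqrt m+\|W\|)|\Delta| .$$

The first claim follows from $|\psi_1|\le1$ and $\sum n^2\psi_n^2<\infty$.

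The Hessian is $\nabla\tau\nabla\tau^\top+J^\top J+O(|\tau|+\|r\|)$, where $\nabla\tau=(1,W)$ and $J\nabla\tau=2g$. Up to $O(\|g\|)$, the first two terms therefore act on orthogonal subspaces. The first has norm $1+m$, which exceeds $\|J\|^2$. ∎

### B.2 Dynamics in a smaller space

Define the *drive* $D$ by $m^+=(1-u)^2e^Dm$. By (1) and (2),

$$(1-u)^2m(e^D-1)=4\eta(1-u)\operatorname{Cov}(y-f,f)+\eta^2|\nabla\ell|^2.\tag{3}$$

Let $\Phi(m)=m+\log m$ and $I=\Phi(m)-2\tau=\log m-2(b-\mathbb Ey)$. Then, exactly,

$$I^+=I+D-h(u),\qquad h(u)=-2u-2\log(1-u)=u^2+O(|u|^3),\qquad h\ge0.\tag{4}$$

Set $K_t=\sum_{t'<t}h(u_{t'})$. The *relaxed mass* $\bar m=\Phi^{-1}(I)$ satisfies

$$|\log(m/\bar m)|\le2|\tau|,\qquad m=\bar m+\frac{2\tau\bar m}{1+\bar m}+O(\tau^2).\tag{5}$$

Let $\beta(m)=\frac{\eta m}2-\frac{2m}{1+m}$ and $\omega_*=\frac{\eta m_*}{1+m_*}$. We will use the variables

$$z=\eta(1+\bar m)-2,\qquad s=\eta\tau,\qquad\tilde s=s-\tfrac12\beta(m_*)s^2,\qquad E=\omega_*\tilde s^2+(z+\delta)_+^2 .$$

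Here $z$ measures the distance to the edge, and $\tilde s$ is the usual normal-form coordinate for period doubling.

Call a time *good* if $E<6\delta^2$ and $|s|\le\sqrt\delta$ at that time and at all earlier times. Time $0$ is good, with $E_0\le\delta^2$. At good times $|s|,|u|\le C\delta$ and $\eta\bar m\le2-\eta+2\delta$.

**Lemma B.2.** *At good times, $\|g\|\le C\varepsilon$. Consequently $|D|\le C\varepsilon$ and $m|D|\le C\varepsilon^2$.*

*Proof.* Write $W=\chi\bar W$ with $\chi^2=m/\bar m$, and let $\bar g=g(\bar W)$. By (5) it suffices to bound $\bar g$. We induct on time, so we may assume $\|\bar g\|=o(1)$ at the current step.

Let $p=\nabla\ell(\bar W)$. Homogeneity gives $\nabla\ell(W)=\chi^3\tilde p$, where

$$\tilde p=p+(1-\chi^{-2})J(\bar W)^\top y^\circ,\qquad|\tilde p-p|\le C|s|\varepsilon,\qquad|\tilde p|\le C\sqrt{\bar m}\,(\|\bar g\|+\varepsilon).$$

Thus $W^+$ is a positive multiple of $\bar W-\eta'\tilde p$, with $\eta'=\eta\chi^2/(1-u)=\eta+o(1)$, and $|\bar W-\eta'\tilde p|^2=\bar me^D$.

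By (4) and the mean value theorem, $\log(\bar m^+/\bar m)=(1-\omega)(D-h(u))$ for some $\omega\in[0,1-c]$. Therefore

$$\bar W^+=e^{-(1-\omega)h(u)/2}\,W',\qquad W'=e^{-\omega D/2}(\bar W-\eta'\tilde p).$$

*The move to $W'$ is a preconditioned gradient step.* We have $D=-2\eta'\langle\tilde p,\bar W\rangle/\bar m+O(|\tilde p|^2/\bar m)$, and so

$$W'=\bar W-\eta P\tilde p+o(|\tilde p|).$$

Here $P$ multiplies the component along $\bar W$ by $1-\omega$ and fixes its orthogonal complement, so $c\preceq P\preceq1$. By Lemma B.1, $\|\nabla^2\ell\|\le\bar m+o(1)$ between $\bar W$ and $W'$. Taylor's theorem gives

$$\begin{aligned}\ell(W')-\ell(\bar W)&\le-\eta\big(1-\tfrac{\eta\bar m}2\big)\langle\tilde p,P\tilde p\rangle+o(|\tilde p|^2)+C|\tilde p-p||\tilde p|\\&\le-c|p|^2+Cs^2\varepsilon^2.\end{aligned}\tag{6}$$

*If $\|\bar g\|\ge C_1\varepsilon$ for a large constant $C_1\ge8$, then $\ell(\bar W^+)\le\ell(\bar W)$.* Let $g'=g(W')$ and $\zeta=e^{-(1-\omega)h(u)}$, so that $\bar g^+=\zeta g'$. If $\|g'\|\le\|\bar g\|/2$, the claim follows from the triangle inequality. Otherwise

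$$\ell(\bar W^+)-\ell(W')=-(1-\zeta)\Big[\tfrac{1+\zeta}2\|g'\|^2-\langle g',y^\circ\rangle\Big]\le-cC_1^2u^2\varepsilon^2 .$$

In (6), use $s^2\le2u^2+8\rho^2$. The last display absorbs the term in $u^2$ when $C_1$ is large. The term in $\rho^2$ is $O(\varepsilon^5)$, and it is absorbed because

$$|p|^2\ge\langle p,\bar W\rangle^2/\bar m=4\langle\bar g-y^\circ,\bar g\rangle^2/\bar m\ge c\varepsilon^4 .$$

If instead $\|\bar g\|<C_1\varepsilon$, then $\|\bar g^+\|\le\|\bar g\|+C|\tilde p|\le CC_1\varepsilon$. In both cases $\ell(\bar W^+)\le\max\{\ell(\bar W),CC_1^2\varepsilon^2\}$, which closes the induction. The bounds on $D$ follow from (2) and (3). ∎

**Lemma B.3.** *At good times,*

$$\tilde s^+=-(1+z)\tilde s-(2+z)\eta\xi+O\big(\delta(|z|+\delta)|\tilde s|+\delta\rho\big),\tag{7}$$

$$E^+\le E-c\delta\tilde s^2+C\delta\varepsilon^2.\tag{8}$$

*If all $t\in[t_1,t_2)$ are good and have $z_t\le-\delta$, then*

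$$K_{t_2}-K_{t_1}\le C\delta\big(1+\varepsilon^2(t_2-t_1)\big).\tag{9}$$

*Proof.* By Lemma B.2, $\tau^+=\tau-(1+m)u+\frac m2u^2+O(\varepsilon^2)$. Substituting (5) and $u=s+\eta\xi$ gives

$$s^+=-(1+z)s+\beta(\bar m)s^2-(2+z)\eta\xi+O(|s|^3+\rho|s|+\varepsilon^2).$$

In particular $|s^+|\le C\delta$. In the coordinate $\tilde s$, the coefficient of the quadratic term becomes

$$\beta(\bar m)-\tfrac12\beta(m_*)\big[(1+z)^2+(1+z)\big]=O(|z|).$$

Since $\varepsilon^2\le\delta\rho$, this proves (7).

Next, $h(u)=(1+O(\delta))\tilde s^2+O(\rho^2/\delta)$ and $\rho^2/\delta\le\delta\varepsilon^2$. Together with (4), this gives $z^+\le z+C\varepsilon^2$ at all good times, and

$$z^+=z-(\omega_*+O(\delta))\tilde s^2+O(\varepsilon^2)\qquad\text{if }z\ge-2\delta .$$

For $z\ge-2\delta$, expanding both squares in $E^+$ yields

$$E^+-E\le2\omega_*\tilde s^2\big(z-(z+\delta)_+\big)+C\big(\delta^2\tilde s^2+\rho|\tilde s|+\delta\varepsilon^2\big).$$

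Since $z-(z+\delta)_+\le-\delta$, Young's inequality gives (8) in this case.

For $z\le-\delta$, the bound $z>\eta-2$ gives $|1+z|\le1-c|z|$. Then (7) implies

$$(\tilde s^+)^2\le(1-c\delta)\tilde s^2+C\rho^2/\delta .$$

This proves (8) for $z<-2\delta$, where the second term of $E$ remains zero. Summing it over $[t_1,t_2)$ gives $\sum\tilde s_t^2\le C\delta+C(t_2-t_1)\rho^2/\delta^2$. As $\rho^2/\delta^2=\delta\varepsilon^2$, (9) follows. ∎

**Lemma B.4.** *With probability at least $1-1/T_\varepsilon$, all times up to $T_\varepsilon$ are good.*

*Proof.* Call a good time *quiet* if $E\ge5\delta^2$ and $\omega_*\tilde s^2<\delta^2$. At a quiet time $\delta<z<2\delta$, so (7) gives

$$\mathbb E\big[(\tilde s^+)^2\mid\text{past}\big]\ge(1+2\delta)\tilde s^2+4\eta^2\rho^2-C\big(\delta^2\tilde s^2+\delta\rho|\tilde s|+\delta\rho^2\big)\ge\tilde s^2+\eta^2\rho^2 .$$

It also gives $|\tilde s^+|\ge(1+\delta/2)|\tilde s|$ whenever $|\tilde s|\ge C_2\rho/\delta$, for a large constant $C_2$.

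Start from any quiet time. By optional stopping, the expected wait until the times cease to be quiet or $|\tilde s|\ge C_2\rho/\delta$ is at most $C/\delta^2$. In the second case, geometric growth ends the quiet run within $C\delta^{-1}\log(1/\varepsilon)$ more steps. So the run ends within $C/\delta^2$ steps with conditional probability at least $\frac12$.

Repeat this $\lceil1/\delta\rceil$ times and take a union bound over starting times. With the stated probability, no quiet run starting before $T_\varepsilon$ lasts $n=\lceil C/\varepsilon\rceil$ steps.

On this event, every block of $n$ consecutive good times with $E\ge5\delta^2$ contains a time with $\omega_*\tilde s^2\ge\delta^2$. By (8), $E$ drops there by $c\delta^3=c\varepsilon$, while its total increase over the block is at most $C\delta\varepsilon$. Cutting each excursion above $5\delta^2$ into such blocks shows that $E\le5\delta^2+C\delta\varepsilon<6\delta^2$ throughout. Since also $|s^+|\le C\delta$, the successor of every good time is good. ∎

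### B.3 Proof of Thm. 3.1

Work on the event of Lemma B.4. Part (a) follows from Lemmas B.1 and B.2, from (5), and from $z\le2\delta$.

For (b), equation (3) gives $D_t\ge c\varepsilon^2$ for $t<t_1$. By (4) and (9), over any $n$ consecutive such times with $z\le-\delta$, the quantity $I$ increases by at least $c\varepsilon^2n-C\delta$. Since $I\le\Phi(m_*)+C\delta$, a time with $z>-\delta$ occurs within $C(1+|\log m_0|)\varepsilon^{-2}$ steps. For any later $t\le t_1$, apply the same estimate after the last time with $z>-\delta$. It gives $I_t\ge\Phi(m_*)-C\delta$, and (a) completes the proof. The argument also shows that $I_t\ge I_0-C\delta$, and hence $m_t\ge m_0/2$, for all $t\le t_1$.

For (c), we have $\eta|\nabla\ell|^2\le2\|r\|^2$ and $\operatorname{Cov}(y-f,f)\le-\|r\|^2+\|r\|\|y^\circ\|$. So (3) gives $mD\le C\|y^\circ\|^2$. By (4), $\bar m^+\le\bar m+C\operatorname{Var}y$, and (a) and (5) conclude. ∎

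The last-time argument in (b) also gives the following fact, which we use in App. C:

$$D_t\ge0\text{ on }[t_1,t_2)\quad\Longrightarrow\quad I_{t_2}\ge I_{t_1}-C\delta\big(1+\varepsilon^2(t_2-t_1)\big).\tag{10}$$

### B.4 Proof of Cor. 3.2

Let $R=\|g\|^2/m^2$, which is invariant under rescaling $W$. Since $\langle y^\circ,g\rangle=\sum_j|w_j|^2U(\hat w_j)$ and $m\le2/\eta$,

$$\operatorname{Cov}(y-f,f)\ge m\,(U_{\min}-2R/\eta).$$

The network therefore underfits while $R\le\eta U_{\min}/4$. By hypothesis, $R_0\le\eta U_{\min}/8$.

Let $p$ and $e$ be the components orthogonal to $W$ of $\nabla\frac12\|g\|^2$ and $\nabla\langle y^\circ,g\rangle$. Subtracting $2U_{\min}W$ from the latter gradient shows that $|e|\le CU_{\rm Lip}\sqrt m$. Now $W^+$ is a positive multiple of $W'=W-\eta'(p-e)$, with $\eta'=\eta+o(1)$. As in (6), $\|g(W')\|^2\le\|g\|^2+C|e|^2$. Moreover $|W'|^2\ge m$, so

$$R^+\le R+CU_{\rm Lip}^2/m .$$

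While the network underfits, $m\ge m_0/2$. By induction, $R\le\eta U_{\min}/4$ for $c\,m_0U_{\min}/U_{\rm Lip}^2$ steps. ∎

## C Analysis of the Quadratic Network

By rotation invariance, take $A$ diagonal. Let $X=\sqrt d\,W$, $\Gamma=XX^\top$ and $\overline{\rm tr}=\frac1d\operatorname{tr}$. Then

$$m=\overline{\rm tr}\,\Gamma,\qquad4d\,\ell=\overline{\rm tr}\,(A-\Gamma)^2,\qquad X^+=(1-u)X+\tfrac\eta d(A-\Gamma)X .$$

Constants may now depend on $a$, $\nu$ and the bounded range of $\theta$. We write $\mathrm{err}$ for terms that are $O(d^{-1/7})$, such as $\delta e^{C\Lambda}$, and set $\bar\nu=\min\{\nu,1\}$.

We use one random matrix fact (Davidson and Szarek, 2001). With probability at least $1-2e^{-s^2/2}$, all $\min\{j,N\}$ singular values of a standard Gaussian $j\times N$ matrix lie in $[\,|\sqrt N-\sqrt j|-s,\ \sqrt N+\sqrt j+s\,]$. With probability tending to one, it follows that:

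- $\|\Gamma_0\|\le C\alpha$, and hence $\Gamma_0\preceq A/2$;
- if $j/d$ tends to a limit other than $\nu$, the first $j$ rows of $X_0$ have smallest singular value at least $c\sqrt\alpha$.

We argue pathwise on these events and that of Lemma B.4. We may pass to subsequences, since all subsequential limits will coincide.

### C.1 Proof of Thm. 4.1

**Part one: reduction to a Riccati equation.** Let $c_t=\prod_{t'<t}(1-u_{t'})$. From (1) and (4),

$$\log c_t^2=2\tau_t-m_t+m_0-K_t .\tag{11}$$

In particular $c_t\le Cc_{t'}$ for $t'\le t$. The matrix $Y_t=X_t/c_t$ satisfies

$$Y^+=Y+\tfrac{\eta}{d(1-u)}(A-c_t^2YY^\top)Y .$$

Put $\sigma_t=\eta t/d$ and $c(\sigma)=c_t$ on $[\sigma_t,\sigma_{t+1})$. Let $Y(\sigma)$ solve $\dot Y=(A-c(\sigma)^2YY^\top)Y$ with $Y(0)=X_0$. Differentiation verifies that $\tilde\Gamma=c(\sigma)^2YY^\top$ is given by

$$\tilde\Gamma(\sigma)=c(\sigma)^2e^{A\sigma}(\Gamma_0^{-1}+B(\sigma))^{-1}e^{A\sigma},\qquad B(\sigma)=2\int_0^\sigma c(\sigma')^2e^{2A\sigma'}d\sigma'.$$

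For singular $\Gamma_0$ the formula is understood by continuity. Since $\Gamma_0\preceq A/2$, we obtain

$$c(\sigma)^2\le\zeta\,c(\sigma')^2\ \text{ for all }\sigma'\le\sigma\quad\Longrightarrow\quad\tilde\Gamma(\sigma)\preceq\zeta A(1+e^{-2A\sigma})^{-1}.\tag{12}$$

Thus $\tilde\Gamma$ is bounded. Near $Y(\sigma)$, the vector field is therefore $C$-Lipschitz in operator norm, and $\|Y(\sigma)\|\le e^{C\sigma}$. The recursion for $Y_t$ is its Euler scheme with relative error $O(\delta)$. Gronwall's inequality gives $\|\Gamma_t-\tilde\Gamma(\sigma_t)\|=\mathrm{err}$.

**Part two: the mass increases.** We show by induction that $\Gamma_t\preceq A$. Suppose this holds before time $t$. At those times

$$\mathcal U:=\overline{\rm tr}\,((A-\Gamma)\Gamma)=2d\operatorname{Cov}(y-f,f)\ge0,$$

so $D\ge0$. By (10), $I$ and $m$ are nondecreasing on $[0,t]$ up to $\mathrm{err}$. By (11), (12) applies with $\zeta=1+\mathrm{err}$. The margin left by (12) is at least $e^{-C\Lambda}\gg\mathrm{err}$, so $\Gamma_t\preceq A$.

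Equation (3) now reads

$$D=\tfrac{2\eta}d\big(\mathcal U/m+O(\delta)\big),\qquad0\le\mathcal U/m\le a(0).\tag{13}$$

Hence $K_{t_2}-K_{t_1}\le C(t_2-t_1)/d+\mathrm{err}$. By the Arzelà–Ascoli and Helly theorems, along a subsequence:

- $K_{t(\theta)}/(2\Lambda)\to\phi(\theta)$ uniformly, with $\phi$ Lipschitz and nondecreasing and $\phi(0)=0$;
- $m_{t(\theta)}\to M(\theta)$ pointwise, with $M$ nondecreasing and at most $m_*$.

By (9), $\phi(\theta)=0$ whenever $M(\theta)<m_*$. By (11), $\log c(\Lambda\theta)=-\Lambda\phi(\theta)+o(\Lambda)$.

**Part three: which directions are learned.** From here on, $x=i/d$ indexes the teacher directions. The diagonal entries $B_i$ of $B$ decrease in $i$. Laplace's method gives, uniformly in $i$,

$$\frac{\log(1+\alpha B_i(\Lambda\theta))}{2\Lambda}=G(x,\theta)+o(1),\qquad G(x,\theta)=\max_{\theta'\le\theta}\big(a(x)\theta'-\phi(\theta')-1\big)_+ .$$

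For each fixed small $\kappa>0$, we claim that, uniformly over $|x-\bar\nu|\ge2\kappa$,

$$\frac1\Lambda\int_0^{\Lambda\theta}\tilde\Gamma_{ii}\,d\sigma=G(x,\theta)\mathbf 1_{x<\bar\nu}+o(1).\tag{14}$$

Let $Z=B^{1/2}X_0$ and $\Pi=1-(1+ZZ^\top)^{-1}=Z(1+Z^\top Z)^{-1}Z^\top$. Then

$$\tilde\Gamma_{ii}=\tfrac12\Pi_{ii}\,\tfrac{d}{d\sigma}\log B_i .$$

Jensen's inequality gives $\Pi_{ii}\le C\alpha B_i/(1+C\alpha B_i)$, and so

$$\int_0^\sigma\tilde\Gamma_{ii}\le\tfrac12\log(1+C\alpha B_i(\sigma)).\tag{15}$$

We also need that separated indices have very different weights. If $j-i\ge\kappa d/2$, splitting the integral for $B_j$ at $\sqrt\Lambda$ gives $B_j\le e^{C\sqrt\Lambda}+e^{-c\sqrt\Lambda}B_i$. Hence

$$j-i\ge\kappa d/2,\quad\alpha B_i\ge1\quad\Longrightarrow\quad B_j=o(B_i).\tag{16}$$

*Case $x\le\bar\nu-2\kappa$.* Take $j=\lfloor(\bar\nu-\kappa)d\rfloor$. By the singular value bound, there is a vector $v$ with $|v|^2\le C/(\alpha B_i)$ such that $Zv$ agrees with the basis vector $e_i$ in its first $j$ coordinates. Therefore

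$$1-\Pi_{ii}=\min_v\big(|e_i-Zv|^2+|v|^2\big)\le\frac C{\alpha B_i}+\frac{CB_j}{B_i}.$$

By (16), $\Pi_{ii}=1-o(1)$ once $\alpha B_i\ge\Lambda$. Together with (15), this proves (14) in this case.

*Case $x\ge\bar\nu+2\kappa$.* Here $\bar\nu=\nu<1$. Take $j=\lceil(\nu+\kappa)d\rceil$. Then $Z^\top Z\succeq c\alpha B_j$, so $\Pi_{ii}\le CB_i/B_j$. By (16) with the indices exchanged, $\Pi_{ii}=o(1)$ once $\alpha B_i\ge1$. By (15), earlier times contribute $O(1)$ to the integral. This completes the proof of (14).

Since $\tilde\Gamma$ is bounded, averaging (14) over $i$ and letting $\kappa\to0$ gives

$$\int_0^\theta M=\int_0^{\bar\nu}G(x,\theta)\,dx .\tag{17}$$

**Part four: the sharpness.** Let $\theta_1=\inf\{\theta:M(\theta)=m_*\}$ and $M_0(\theta)=S(\min\{\nu,k_0(\theta)\})$. The function $M_0$ is continuous, and

$$\int_0^\theta M_0=\int_0^{\bar\nu}(a\theta-1)_+ .$$

For $\theta<\theta_1$ we have $\phi=0$, so (17) and monotonicity give $M=M_0$. For $\theta>\theta_1$ we have $M=m_*$ and $G\le(a\theta-1)_+$. Then (17) gives $m_*(\theta-\theta_1)\le\int_{\theta_1}^\theta M_0$, so $M_0(\theta_1)\ge m_*$. Hence

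$$M=\min\{M_0,m_*\}=\lambda_\nu-1 .$$

This limit is continuous and $m$ is monotone up to $\mathrm{err}$, so the convergence is uniform. Thm. 3.1(a) now gives the claim on the sharpness.

**Part five: the weight decay.** If $\theta_1<\infty$, then $S(\nu_c)=m_*$, $\nu_c\le\bar\nu$ and $\theta_1=1/a(\nu_c)$. In this case $\int_0^\theta M=m_*\theta-\nu_c$ for $\theta\ge\theta_1$. Define $q_\nu(\theta)=1/\theta$ for $\theta\le\theta_1$, and afterwards by

$$\theta\int_0^{\bar\nu}(a-q_\nu(\theta))_+=m_*\theta-\nu_c .\tag{18}$$

Then $q_\nu$ is continuous and decreasing. Put $\phi_0=\theta q_\nu-1$. We show that $\phi=\phi_0$, which is already known for $\theta\le\theta_1$.

Since $G\ge(a\theta-\phi-1)_+$, (17) and (18) give $\phi\ge\phi_0$. The function $\theta(a(x)-q_\nu(\theta))_+$ is nondecreasing in $\theta$, and strictly increasing where positive. Hence

$$G(x,\theta)\le\theta\,(a(x)-q_\nu(\theta))_+ .$$

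Both sides have the same integral over $[0,\bar\nu]$, so they are equal there. Where they are positive, the maximum defining $G$ can only be attained at $\theta'=\theta$. This forces $\phi=\phi_0$.

Let $k$ be the length of $\{x\le\bar\nu:a(x)>q_\nu\}$. If $k_\infty\le\nu$, then $q_\nu=q$. Otherwise $q_\nu\le q$ and $k=\nu$. So $k=\min\{\nu,k_\infty\}$, as in the theorem. Differentiating (18) gives $S(k)-k\phi'=m_*$ for $\theta>\theta_1$. Thus, almost everywhere,

$$\phi'=\mu,\qquad\partial_\theta G(x,\theta)=(a(x)-\mu)\mathbf 1_{x<k}\quad(x<\bar\nu).\tag{19}$$

Comparing with (18) also gives $q_\nu-\mu=\nu_c/(k\theta)>0$ for $\theta>\theta_1$. Consequently

$$a(k)>\mu .\tag{20}$$

**Part six: the losses.** Write $\rightharpoonup$ for convergence of averages over $\theta$-intervals. By (14) and (19),

$$\overline{\rm tr}\,(A\Gamma)\rightharpoonup\int_0^ka(a-\mu).$$

On a closed interval where $M>0$, the quantity $I$ changes by $O(1)$. There (4), (13) and (19) give $\mathcal U/m\rightharpoonup\mu$. Where $M=0$, (13) gives $\mathcal U\to0$. Hence $\mathcal U\rightharpoonup M\mu=m_*\mu$, and

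$$4d\,\ell=\overline{\rm tr}\,A^2-\overline{\rm tr}\,(A\Gamma)-\mathcal U\rightharpoonup Q(k)+\mu(S(k)-m_*)=Q(k)+k\mu^2 .$$

Finally, $\eta^2\tau^2=(1+O(\delta))h(u)+O(\rho^2/\delta)$, and $d\rho^2/\delta\to0$. The definition of $\phi$ gives $d\,h(u)\rightharpoonup2\eta\mu$. Therefore $4d\cdot\frac12\tau^2\rightharpoonup4\mu/\eta$. ∎

### C.2 Proof of Cor. 4.2

We have $\lambda_\nu(\theta)=1+S(\min\{\nu,k_0(\theta),\nu_c\})$, and $k_0(\theta)=1$ for large $\theta$. This proves part 1.

Regard $\ell_\nu=Q(k)+k\mu^2$ as a function of $k$. For $k>\nu_c$ we have $d\mu/dk=(a(k)-\mu)/k$. On both sides of $\nu_c$, the derivative of $Q+k\mu^2$ is therefore $-(a(k)-\mu)^2$. By (20), it is negative on the range of $k_\infty$. Since $k=\min\{\nu,k_\infty\}$ and $k_\infty$ is continuous and nondecreasing, part 2 follows.

If $\nu_c<1$, then $q(\theta)<a(\nu_c)$ for $\theta>\theta_c$. So $k_\infty(\theta)>\nu_c$, which proves part 3. ∎

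### C.3 Proof of Thm. 4.3

The map $\eta\mapsto\eta\Sigma(\eta T)$ is continuous and strictly increasing, and $\Sigma\ge1$. So $\eta^*$ exists and is unique. Its definition gives $S(k^*)=2/\eta^*-1$. Hence $\eta^*<2$ and $\nu_c(\eta^*)=k^*$.

Fix $\eta$ and regard $L_\nu$ as a function of $k$. For $k\le\nu_c$ it equals $Q(k)$. For $k>\nu_c$, using $4/\eta=2(1+m_*)$, its derivative is

$$(a(k)-\mu)\Big[\frac{2(1+m_*)}k-(a(k)-\mu)\Big].$$

This is positive, by (20) and because $m_*=\int_0^k(a-\mu)\ge k(a(k)-\mu)$. So learning further directions at the edge raises the training loss. It follows that

$$\mathcal R_\nu(\eta)\ge Q\big(\min\{\nu,\ k_0(\eta T),\ \nu_c(\eta)\}\big),$$

with equality whenever $\min\{\nu,k_0(\eta T)\}\le\nu_c(\eta)$.

For $\eta<\eta^*$ we have $k_0(\eta T)<k^*$. For $\eta>\eta^*$ we have $\nu_c(\eta)<k^*$. At $\eta^*$ both equal $k^*$, and equality holds. Since $Q$ is strictly decreasing, this proves part 1, and part 2 for $\nu\ge k^*$.

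For $\nu<k^*$, the minimum $Q(\nu)$ is attained exactly when $k_0(\eta T)\ge\nu$ and $\nu_c(\eta)\ge\nu$. These two conditions define the stated interval.

In all cases $2/\eta_\nu=1+S(\min\{\nu,k^*\})$. At the rate $\eta^*$ and for $\theta\le\eta^*T$, we have $\lambda_\nu(\theta)=1+S(\min\{\nu,k_0(\theta)\})$. Both sides of the identity in part 3 therefore equal $S(k^*)-S(\min\{\nu,k^*\})$. ∎
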